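# Shallow Variational Circuits of Logarithmic Cutwidth Can Be Trained to Near-Optimal Fidelity in Subexponential Time Using Shallow Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational state preparation and circuit synthesis search a parameterized circuit family for the best approximation to an unknown target. Shallow shadows move this search to a classical computer whenever the $n$-qubit ansatz has logarithmic depth and $O(\log n)$ gates touch or cross each wire. They do not guarantee that the search finds a good solution. In this work, we determine the cost of such a guarantee. For every ansatz of this kind whose gates are parameterized independently, and for every target, polynomially many non-adaptive shallow shadows yield parameters whose fidelity is within any fixed $\epsilon$ of the global maximum. The classical time is
$$\exp\Big(\exp\big(O(\sqrt{\log n\,\log\log n})\big)\Big)=2^{n^{o(1)}}.$$
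The class includes one-dimensional MERA of constant bond dimension. For its nearest-neighbor members, such as the alternating layered ansatz, the same algorithm runs in quasi-polynomial time. Under the Exponential Time Hypothesis, the general bound is optimal for state preparation, up to the constant in $O(\cdot)$. Without the depth restriction, the problem is NP-hard. Both hardness results use specially constructed ansatzes that contain fixed gates.

## 1 Introduction

A Variational Quantum Algorithm (VQA) tunes the parameters of a circuit, called an ansatz, to optimize a measured quantity. Two basic examples are Variational Quantum State Preparation (VQSP) and Variational Quantum Circuit Synthesis (VQCS), which maximize the fidelity with an unknown state or gate. Training faces two obstacles. Every function evaluation consumes new copies of the target, and the landscape has local optima and exponentially flat regions.

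Basheer, Feng, Ferrie, and Li (2023) addressed the first obstacle with Ansatz Independent Shadow Optimization (AISO). They measure the target with shallow random circuits and then evaluate the cost function classically. This is efficient when $R_U$, the largest number of gates touching or crossing a wire, is $O(\log n)$. Their examples are the Alternating Layered Ansatz (ALA), the Hardware Efficient Ansatz (HEA), Tree Tensor Networks (TTN), and the Multiscale Entanglement Renormalization Ansatz (MERA).

The second obstacle remains. Their analysis concerns the accuracy of a fixed list of evaluations on a random input. It does not say where the optimizer ends up. If one ansatz reaches a lower fidelity than another, one cannot tell whether it fits the target worse or was only trained worse. We therefore ask how hard it is to find the *best* parameters for the ansatzes that AISO was designed for.

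We answer this with an algorithm called *Global Shadow Optimization* (GSO) and a matching lower bound. Throughout, gates do not share parameters. For fixed additive error $\epsilon$, the results are as follows.

1. *One data set for all ansatzes:* For any target, polynomially many non-adaptive shallow shadows determine the fidelity landscapes of all ansatzes with $R_U\le R$, for a given $R=O(\log n)$ and a given qubit order.

2. *Global optimization:* If the depth and $R_U$ are $O(\log n)$, GSO finds an $\epsilon$-optimal parameter vector in time $\exp(\exp(O(\sqrt{\log n\log\log n})))$. The target may be mixed, and it need not be close to any ansatz state. This applies to both VQSP and VQCS.

3. *Quasi-polynomial time for local circuits:* For nearest-neighbor ansatzes of logarithmic depth on a line, the same algorithm takes time $\exp(\mathrm{polylog}\,n)$.

4. *Optimality:* Under the Exponential Time Hypothesis (ETH), only the constant in item 2 can be improved for VQSP over the whole class. If only $R_U=O(\log n)$ is assumed, VQSP is NP-hard.

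Under ETH, training this class therefore has intermediate complexity. It is possible in time $2^{n^{o(1)}}$ and impossible in quasi-polynomial time.

Item 1 combines known tools. Items 2 and 3 rest on two new results. The first reduces optimization against an arbitrary target to keeping track of overlaps with polylogarithmically many circuits from the ansatz itself. The second shows that these overlaps carry only $n^{o(1)}$ bits, even at very high precision, although they form matrices of polynomial size.

Sections 2 and 3 cover related works and background. Section 4 presents GSO, and Section 5 applies it to VQSP and VQCS. Section 6 gives the lower bounds, and Section 7 discusses barren plateaus. The proofs are in the Technical Appendix.

## 2 Related Works

Classical shadows were introduced by Huang, Kueng, and Preskill (2020). AISO uses the shallow version of Bertoni et al. (2024). Worst-case guarantees at logarithmic depth were proved by Schuster, Haferkamp, and Huang (2025), whose ensemble we use, and strengthened by Cho, Oh, and Kim (2026).

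Finding the best member of a class of states for an arbitrary target is known as proper agnostic tomography. Bakshi et al. (2025) solved it for product states in time $n^{\mathrm{poly}(1/\epsilon)}$, and showed that inverse-polynomial error is NP-hard. Building on Cramer et al. (2010), they also gave an improper learner for Matrix Product States (MPS), whose output has a larger bond dimension. Caro, McHugh, and Strelchuk (2026) extended this to other tensor networks. Our data collection step adapts that improper learner.

The closest work is by Cedillo Vayson de Pradenne and Cotler (2026). They properly learn qubit MPS of bond dimension $\chi$ in time $(n\chi/\epsilon)^{O(\chi^2/\epsilon^2)}$, and they also treat TTNs. At constant bond dimension, their algorithms are faster than ours. However, a logarithmic-depth ALA or a MERA generally has $\chi=n^{\Omega(1)}$ as an MPS, and an MPS does not supply circuit parameters. We know of no earlier worst-case bound of the form $2^{n^{o(1)}}$ for either ansatz.

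Other results concern more restricted settings. Huang et al. (2024) and Landau and Liu (2025) learn states that are promised to come from shallow circuits, and output deeper circuits. Landon-Cardinal and Poulin (2012) learn MERA by layerwise numerical optimization. Sakos et al. (2026) globally optimize circuits with a constant number of parameters. Bittel and Kliesch (2021) proved that training is NP-hard for energy objectives.

We borrow several ideas. Dynamic programming over nets of boundary tensors is due to Aharonov, Arad, and Irani (2010) and Schuch and Cirac (2010). Our greedy loop is an energy-increment argument in the tradition of Frieze and Kannan (1999) and Alon et al. (2000). Errors from different cuts are made to add in quadrature, as in Cedillo Vayson de Pradenne and Cotler (2026). Obtaining a low-rank approximation by passing through successive regions is in the spirit of Bebendorf and Hackbusch (2003).

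## 3 Background

This section fixes the model and recalls the result on shadows that we need.

### 3.1 Ansatzes

Place $n\ge2$ qubits on a line. An *ansatz* $U$ is a fixed arrangement of one- and two-qubit gates in $D$ layers, where the gates in a layer act on disjoint qubits. A two-qubit gate may join wires at any distance. A gate *meets* a wire if it touches or crosses it. Following Jozsa (2006), $R_U$ is the largest number of gates meeting one wire. We call it the *cutwidth*.

Each gate ranges, independently of the others, over its own nonempty compact set of unitaries. We assume that a $\gamma$-net of this set can be listed in time $\mathrm{poly}(1/\gamma)$. Fixed gates, rotations, and arbitrary two-qubit gates all qualify. A choice of all gates is denoted by $\theta$. For a positive semidefinite $\rho$, put
$$|\phi(\theta)\rangle=U(\theta)|0^n\rangle,\qquad F_\rho(\theta)=\langle\phi(\theta)|\rho|\phi(\theta)\rangle .$$
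We call $\theta$ *$\epsilon$-optimal* for $\rho$ if $F_\rho(\theta)\ge\max F_\rho-\epsilon$. Matrix norms are operator norms unless marked otherwise, and $\log$ has base 2.

### 3.2 Cutting a Circuit

Expand each two-qubit gate over the four Pauli operators on its left wire:
$$g=\sum_P P\otimes g^P,\qquad g^P=\tfrac12\,\mathrm{tr}_1[(P\otimes 1)g],\qquad \|g^P\|\le\|g\|. \tag{1}$$
A *label* of a cut between neighboring wires assigns a Pauli operator to every gate crossing that cut.

Let $J$ be an interval of wires, with labels $a,b$ at its left and right ends. Keep the gates inside $J$. Replace each gate entering from the left by $g^{a_g}$, and each gate leaving to the right by $b_g$. Applying the resulting circuit to $|0\rangle_J$ gives a vector $\phi_J^{ab}(\theta)$ of norm at most one. We set this vector to zero if $a$ and $b$ disagree on a gate that jumps over $J$. For adjacent intervals,
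$$\phi^{ab}_{J\cup J'}=\sum_c\phi_J^{ac}\otimes\phi_{J'}^{cb}. \tag{2}$$
The vectors of $J$ depend only on the gates whose rightmost wire lies in $J$. Disjoint intervals therefore have independent parameters.

The *overlap matrix* of two parameter choices is
$$E_J(\theta',\theta)[(a',a),(b',b)]=\langle\phi_J^{a'b'}(\theta')|\phi_J^{ab}(\theta)\rangle .$$
It satisfies $E_{J\cup J'}=E_JE_{J'}$ and $\|E_J\|\le16^{R_U}$.

The *overlap entropy* $H_U(L)$ is the least $H$ with the following property. For every $J$, the pairs $(\theta',\theta)$ can be split into at most $2^H$ cells, on each of which $E_J$ has diameter at most $2^{-L}$.

### 3.3 Shallow Shadows

A shadow of $\rho$ is obtained by applying a random circuit $V$, measuring in the standard basis, and recording $V$ and the outcome. For an ensemble $\mathcal E$, let $\Phi_{\mathcal E}(A)=\mathbb E_{V\sim\mathcal E}\,V^{\otimes3}AV^{\dagger\otimes3}$.

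**Theorem 1** (Schuster, Haferkamp, and Huang 2025, Corollary 1). *For $0<\nu\le1/2$, there is an ensemble $\mathcal E$ of random one-dimensional circuits on $j$ qubits, of depth $O(\log(j/\nu))$, such that*
$$(1-\nu)\Phi_{\rm Haar}\preceq\Phi_{\mathcal E}\preceq(1+\nu)\Phi_{\rm Haar}$$
*in the completely positive order.*

## 4 Global Shadow Optimization

The main result is the following.

**Theorem 2.** *Let $\rho$ be any $n$-qubit state, $R\ge1$, and $\epsilon,\delta\in(0,1/2]$. GSO measures $\mathrm{poly}(n,2^R,1/\epsilon)\log(1/\delta)$ copies of $\rho$ non-adaptively, using one-dimensional circuits of depth $O(R+\log(n/\epsilon))$. With probability at least $1-\delta$, the following holds simultaneously for all ansatzes with $R_U\le R$.*

*Given the data and an ansatz of depth $D$, GSO returns an $\epsilon$-optimal $\theta$ in classical time*
$$\exp\Big(\big(\tfrac{\log n}{\epsilon}\big)^{O(1)}\,2^{O(\sqrt{R\log M})}\Big),\qquad M=2RD\log(n/\epsilon).$$
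*If every gate joins wires at distance at most $\ell$, the time is also at most $\exp\big((RD\ell\log(n)/\epsilon)^{O(1)}\big)$.*

### 4.1 Method

GSO first turns the shadows into a classical surrogate $\tilde\rho$ for the target (Section 4.2). It then finds a short list of *reference circuits* whose span captures everything in $\tilde\rho$ that the ansatz can detect. After that, a candidate circuit matters only through its overlaps with the references.

The references are found recursively. Halve the line repeatedly to obtain a binary tree of intervals, of height $h=\lceil\log n\rceil$. Set
$$r=16^R,\qquad \eta=\frac{\epsilon}{12(h+1)},\qquad \tau=\frac{\epsilon}{48n}.$$
For an interval $I$ at distance $j$ from the root, let $\Lambda_I=(3r^2)^j$ and $w_I=16\Lambda_I/\eta^2$. For a finite set $\Theta$ of parameter choices, define
$$\sigma_I(\theta)=\sum_{a,b}|\phi_I^{ab}(\theta)\rangle\langle\phi_I^{ab}(\theta)|,\qquad Q_I(\Theta)=\Big(1+w_I\sum_{\theta\in\Theta}\sigma_I(\theta)\Big)^{-1}.$$
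The operator $Q_I(\Theta)$ is a smoothed projector onto what the references miss.

Let $\xi$ be a vector of norm at most one on $I$ and an arbitrary environment. Let $Y=Y_I(\theta)$ be the matrix with columns $\sqrt{\Lambda_I}\,\phi_I^{ab}(\theta)$. For operators $X$ and $Q\ge0$ on $I$, put
$$e(Q)=\langle\xi,Q\xi\rangle,\qquad \Gamma_\theta(X|Q)=\big\|(1+Y^\dagger QY)^{-1/2}Y^\dagger X\xi\big\|.$$

The procedure $\mathrm{Refine}(I,\xi,\Theta)$ starts with $\Theta_1=\Theta_2=\emptyset$ and repeats these steps.

1. Set $Q=Q_I(\Theta)$.

2. If $I$ is a single wire, set $Q'=0$. Otherwise, let $I_1,I_2$ be its halves and compute
$$\Theta_1\leftarrow\mathrm{Refine}(I_1,\ \xi,\ \Theta_1\cup\Theta),\qquad Q_1=Q_{I_1}(\Theta_1),$$
$$\Theta_2\leftarrow\mathrm{Refine}(I_2,\ (1-Q_1)^{1/2}\xi,\ \Theta_2\cup\Theta),\qquad Q_2=Q_{I_2}(\Theta_2).$$
Then set $Q'=1-(1-Q_1)\otimes(1-Q_2)$.

3. Find a $\theta$ that maximizes $\mu(\theta)=\Gamma_\theta(Q-Q'|Q)^2$ to within $\tau^2/2$.

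4. If $\mu(\theta)\le\eta^2e(Q)+\tau^2/2$, return $\Theta$. Otherwise, add $\theta$ to $\Theta$.

GSO calls Refine on the whole line, with $\Theta=\emptyset$ and with $\xi$ a purification of $\tilde\rho$. Using the final $Q$, it outputs a $\theta$ that maximizes $\|\langle\phi(\theta)|(1-Q)\xi\|$ to within $\epsilon/6$.

Both maximizations depend on $\theta$ only through overlap matrices, so dynamic programming can carry them out. The halves are recomputed after each new reference. This makes the relative error grow by an additive $\eta$ per level of the tree, rather than by a constant factor.

### 4.2 Sample Complexity

**Theorem 3.** *From the measurements described in Theorem 2, one can compute a matrix product operator $\tilde\rho\ge0$ with $\mathrm{tr}\,\tilde\rho\le1$ and bond dimension $\mathrm{poly}(n,2^R,1/\epsilon)$, in time polynomial in the number of copies. With probability at least $1-\delta$, we have $|F_{\tilde\rho}(\theta)-F_\rho(\theta)|\le\epsilon$ for all ansatzes with $R_U\le R$ and all $\theta$.*

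For $R=O(\log n)$, the number of copies is polynomial in $n$. This is more than AISO uses. In return, the bound holds for every input, and for parameters and ansatzes chosen after seeing the data.

### 4.3 Classical Cost

The overlap entropy controls the cost of training, whatever the target.

**Theorem 4.** *Let $\tilde\rho\ge0$ have trace at most one, and be given as a matrix product operator of bond dimension $\chi$. For any ansatz with $R_U\le R$, the method of Section 4.1 finds a $\theta$ that is $\epsilon$-optimal for $\tilde\rho$ in time*
$$\mathrm{poly}(\chi)\,\exp\Big(\big(\tfrac{\log n}{\epsilon}\big)^{O(1)}\big(H_U(L)+R^2\big)\Big),\qquad L=O\big(R\log n+\log\tfrac1\epsilon\big).$$

Counting matrix entries gives only $H_U(L)\le2^{O(R)}L$, which is polynomial in $n$ when $R=\Theta(\log n)$. Shallow circuits do much better.

**Theorem 5.** *For an ansatz of depth $D$ with $R_U\le R$, and for $L\ge2$,*
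$$H_U(L)\le L\cdot2^{O(\sqrt{R\log(RDL)})}.$$
*If every gate joins wires at distance at most $\ell$, then also $H_U(L)\le(RD\ell L)^{O(1)}$.*

The proof uses a dichotomy given by Menger's theorem. If many disjoint causal chains span an interval, we record their few gates and delete them, which lowers the cutwidth. Otherwise, a few gates block all causal influence across the interval. A run of intervals of the second kind has an overlap matrix that is exponentially close to low rank.

Theorem 2 follows by applying Theorems 3 and 4 with error $\epsilon/3$ and substituting the bounds of Theorem 5.

## 5 Applications

In this section, $\epsilon$ and $\delta$ are fixed.

### 5.1 Variational Quantum State Preparation

VQSP is the maximization of $F_\rho$. When $D$ and $R$ are polylogarithmic, $\log M=O(\log\log n)$, and Theorem 2 gives the following.

**Corollary 1.** *For ansatzes with $D,R_U=O(\log n)$ and any target, an $\epsilon$-optimal $\theta$ can be found from $\mathrm{poly}(n)$ logarithmic-depth shadows in time $\exp(\exp(O(\sqrt{\log n\log\log n})))$. If the ansatz is also nearest-neighbor, the time is $\exp(\mathrm{polylog}\,n)$.*

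The first bound covers one-dimensional MERA and balanced TTNs with constant bond dimension and independent tensors. It also covers circuits obtained by stacking constantly many of the architectures above. The second covers ALA and nearest-neighbor HEA of logarithmic depth. Since one data set serves all of them, their *optimal* fidelities can be compared to within $O(\epsilon)$ without further measurements.

For polylogarithmic depth, the time in Theorem 2 remains $2^{n^{o(1)}}$ as long as $R_U=o(\log^2n/\log\log n)$. The number of copies is then quasi-polynomial.

### 5.2 Variational Quantum Circuit Synthesis

Given an unknown unitary $V$, VQCS minimizes the Hilbert–Schmidt cost $1-4^{-n}|\mathrm{tr}(U(\theta)^\dagger V)|^2$ (Khatri et al. 2019). This equals $1-|\langle U(\theta)|V\rangle|^2$, where $|V\rangle$ is obtained by applying $V$ to one half of $n$ Bell pairs.

Place the two qubits of each pair next to each other. Then $|U(\theta)\rangle$ is prepared by an ansatz on $2n$ qubits with depth $D+1$ and cutwidth at most $R_U+1$. Gate distances at most double. Theorem 2 therefore applies with target $|V\rangle$.

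**Corollary 2.** *For the ansatzes of Corollary 1 and any $V$, the Hilbert–Schmidt cost can be minimized to within $\epsilon$ using $\mathrm{poly}(n)$ non-adaptive applications of $V$, with the same bounds on classical time.*

## 6 Matching Lower Bounds

The bound in Corollary 1 reflects the problem itself. We use ETH in its usual form: 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$ (Impagliazzo and Paturi 2001).

**Theorem 6.** *Let the target be $\rho=|0^n\rangle\langle0^n|$. Let the input be an ansatz made of fixed gates and independently parameterized controlled rotations.*

1. *There is a constant $c>0$ such that, under ETH, no algorithm finds a $\frac12$-optimal $\theta$ for all such ansatzes with $D,R_U\le\log n$ in time $\exp(\exp(c\sqrt{\log n\log\log n}))$.*
2. *It is NP-hard to distinguish $\max F_\rho\ge0.9$ from $\max F_\rho\le0.1$ when $D,R_U=O(\log^2n/\log\log n)$.*
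3. *The same distinction is NP-hard when $R_U=O(\log n)$ and the depth is unrestricted.*

Part 1 extends to randomized or quantum algorithms under the corresponding form of ETH. Part 2 matches the cutwidth threshold in Section 5.1. Part 3 shows that small cutwidth, which suffices for evaluating the cost function, does not suffice for training.

## 7 Dealing With Barren Plateaus

Fidelity is a global cost function and can have barren plateaus even at small depth (Cerezo et al. 2021). GSO uses neither gradients nor an initial guess, so its guarantee holds on such landscapes too. Conversely, under the appropriate form of ETH, Theorem 6 rules out any initialization or mitigation strategy that trains the whole class in quasi-polynomial time.

## 8 Conclusion and Future Direction

We have shown that shallow shadows support global fidelity optimization for every independently parameterized ansatz of logarithmic depth and cutwidth. At fixed error and under ETH, the worst-case cost of VQSP for this class is $\exp(\exp(\Theta(\sqrt{\log n\log\log n})))$.

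The bounds are asymptotic, and the exponents are too large for GSO to be practical as it stands. The lower bound concerns the class as a whole, so MERA itself may admit a faster algorithm. Ansatzes with many shared parameters and objectives other than fidelity are not covered, and they are natural next cases.

## References

Aharonov, D.; Arad, I.; and Irani, S. 2010. Efficient algorithm for approximating one-dimensional ground states. *Phys. Rev. A* 82, 012315.

Alon, N.; Fischer, E.; Krivelevich, M.; and Szegedy, M. 2000. Efficient testing of large graphs. *Combinatorica* 20, 451–476.

Bakshi, A.; Bostanci, J.; Kretschmer, W.; Landau, Z.; Li, J.; Liu, A.; O'Donnell, R.; and Tang, E. 2025. Learning the closest product state. arXiv:2411.04283.

Basheer, A.; Feng, Y.; Ferrie, C.; and Li, S. 2023. Ansatz-agnostic exponential resource saving in variational quantum algorithms using shallow shadows. arXiv:2309.04754.

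Bebendorf, M.; and Hackbusch, W. 2003. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 1–28.

Bertoni, C.; et al. 2024. Shallow shadows: Expectation estimation using low-depth random Clifford circuits. *Phys. Rev. Lett.* 133, 020602.

Bittel, L.; and Kliesch, M. 2021. Training variational quantum algorithms is NP-hard. *Phys. Rev. Lett.* 127, 120502.

Caro, M. C.; McHugh, N.; and Strelchuk, S. 2026. Parameterised graph theory for tensor networks: Entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.

Cedillo Vayson de Pradenne, C.; and Cotler, J. 2026. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

Cerezo, M.; Sone, A.; Volkoff, T.; Cincio, L.; and Coles, P. J. 2021. Cost function dependent barren plateaus in shallow parametrized quantum circuits. *Nat. Commun.* 12, 1791.

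Cho, G.; Oh, C.; and Kim, D. 2026. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.

Cramer, M.; et al. 2010. Efficient quantum state tomography. *Nat. Commun.* 1, 149.

Frieze, A.; and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* 48, 798–859.

Huang, H.-Y.; Kueng, R.; and Preskill, J. 2020. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050–1057.

Huang, H.-Y.; et al. 2024. Learning shallow quantum circuits. arXiv:2401.10095.

Impagliazzo, R.; and Paturi, R. 2001. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 367–375.

Jozsa, R. 2006. On the simulation of quantum circuits. arXiv:quant-ph/0603163.

Khatri, S.; et al. 2019. Quantum-assisted quantum compiling. *Quantum* 3, 140.

Landau, Z.; and Liu, Y. 2025. Learning quantum states prepared by shallow circuits in polynomial time. arXiv:2410.23618.

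Landon-Cardinal, O.; and Poulin, D. 2012. Practical learning method for multi-scale entangled states. *New J. Phys.* 14, 085004.

Sakos, I.; Varvitsiotis, A.; Korpas, G.; and Lin, W. 2026. Global optimization for parametrized quantum circuits. arXiv:2603.21757.

Schuch, N.; and Cirac, J. I. 2010. Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. *Phys. Rev. A* 82, 012314.

Schuster, T.; Haferkamp, J.; and Huang, H.-Y. 2025. Random unitaries in extremely low depth. arXiv:2407.07754.

## Technical Appendix

We prove Theorems 3–6 in order. Operators are extended by the identity where needed. Running times count arithmetic operations. Every test has slack, and every matrix we invert is at least the identity, so finite precision adds only polynomial overhead.

### A. Proof of Theorem 3

Let $\rho_j$ be the marginal of $\rho$ on the first $j$ qubits, and put $\lambda=\epsilon^2/(48n^24^R)$. For each $j$, collect a separate batch of shadows of $\rho_j$. Use the ensemble of Theorem 1, with $\nu$ a small constant multiple of $\lambda^2$.

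**Estimating one overlap.** Let $u$ be a unit vector on $j$ qubits and $f=\langle u|\rho_j|u\rangle$. For a shadow $(V,b)$, put $X=(2^j+1)|\langle b|V|u\rangle|^2$. For $t=1,2$,
$$\mathbb EX^t=(2^j+1)^t\sum_b\langle b|^{\otimes3}\,\Phi_{\mathcal E}\big(\rho_j\otimes|u\rangle\langle u|^{\otimes t}\otimes1^{\otimes(2-t)}\big)\,|b\rangle^{\otimes3}.$$
The Haar values are $1+f$ and $(2+4f)(2^j+1)/(2^j+2)\le6$. By Theorem 1, $X-1$ estimates $f$ with bias at most $2\nu$ and variance at most $9$.

We now use median-of-means and polarization. Take any subspace of dimension at most $2/\lambda$ that is chosen independently of batch $j$. The compression of $\rho_j$ to it can be estimated to operator-norm error $\lambda$, with failure probability $\delta/n$, from $\mathrm{poly}(1/\lambda)\log(n/\delta)$ shadows. Each $V^\dagger|b\rangle$ is an MPS of bond dimension $\mathrm{poly}(1/\lambda)$. So the estimate is efficiently computable when the subspace has an MPS basis of polynomial bond dimension.

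**The sweep.** Start with $\mathcal S_0=\mathbb C$. Use batch $j$ to obtain a Hermitian estimate $A_j$ of the compression of $\rho_j$ to $\mathcal S_{j-1}\otimes\mathbb C^2$. Let $\mathcal S_j$ be the span of its eigenvectors with eigenvalue above $2\lambda$, and let $\Pi_j$ project onto it.

Assume that all estimates succeed. Each retained eigenvector has true weight above $\lambda$, so $\dim\mathcal S_j\le1/\lambda$. The nested bases are therefore MPS of bond dimension at most $1/\lambda$. Define $\tilde\rho=\Pi_n(A_n-\lambda)\Pi_n$. Then
$$0\le\tilde\rho\le\Pi_n\rho\Pi_n\le\tilde\rho+2\lambda .$$

Put $N_j=\Pi_{j-1}\otimes1-\Pi_j$. Then $\|N_j\rho_jN_j\|\le3\lambda$ and $\sum_jN_j=1-\Pi_n$.

For an ansatz state $\phi$, the vector $N_j\phi$ has norm at most one and Schmidt rank at most $4^R$ across cut $j$. It is thus supported on a projector $P\le N_j$ of rank at most $4^R$ on the first $j$ qubits. This gives $\|\sqrt\rho N_j\phi\|^2\le\mathrm{tr}(P\rho_j)\le3\cdot4^R\lambda$. Hence
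$$\|\sqrt\rho(1-\Pi_n)\phi\|\le n2^R\sqrt{3\lambda}=\epsilon/4 .$$
It follows that $|F_\rho-F_{\tilde\rho}|\le\epsilon/2+2\lambda\le\epsilon$. ∎

### B. Proof of Theorem 4

There are at most $r$ label pairs, so $\|\sigma_I\|\le r$. By (2) and Cauchy–Schwarz, for the halves $I_1,I_2$ of $I$ and any $\theta$,
$$\sigma_I\le r\,\sigma_{I_1}\otimes\sigma_{I_2},\qquad \sigma_I\le r^2\,\sigma_{I_1}\otimes1,\qquad \sigma_I\le r^2\,1\otimes\sigma_{I_2}. \tag{3}$$

We use the variational form
$$\Gamma_\theta(X|Q)=\sup_{z\ne0}\frac{|\langle Yz,X\xi\rangle|}{(\|z\|^2+\langle Yz,QYz\rangle)^{1/2}}, \tag{4}$$
where $z$ ranges over the label space tensored with the environment. This expression is subadditive in $X$ and decreasing in $Q$. Call $Q$ *$(\alpha,\beta)$-good for $\xi$* if
$$\Gamma_\theta(Q|Q)^2\le\alpha^2e(Q)+\beta^2\quad\text{for all }\theta .$$

**Lemma 1.** *In every round of Refine, $0\le Q'\le Q$. Both operators are nonincreasing from one round to the next.*

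*Proof.* The lists only grow, which gives the second claim. The first claim is trivial on a single wire.

Otherwise, write $Q=(1+G)^{-1}$ and $Q_i=(1+G_i)^{-1}$. The operators $G_1,G_2$ commute. We have $\Theta\subseteq\Theta_1\cap\Theta_2$, $w_{I_i}=3r^2w_I$, and $w_I\ge1$. So (3) shows that each of $G_1$, $G_2$, and $G_1G_2$ is at least $3G$.

Suppose first that $G_1,G_2$ are invertible. For invertible $A\ge0$, the inequality $G\le A$ is equivalent to $G^{1/2}A^{-1}G^{1/2}\le1$. Therefore
$$G^{1/2}\big(G_1^{-1}+G_2^{-1}+G_1^{-1}G_2^{-1}\big)G^{1/2}\le1,$$
which says that
$$G\le G':=G_1G_2(1+G_1+G_2)^{-1}.$$
The singular case follows by replacing $G_i$ with $G_i+t$ and letting $t\downarrow0$. Finally, $Q'=(1+G')^{-1}\le Q$. ∎

**Lemma 2.** *Suppose that $Q_1$ is $(\alpha,\beta)$-good for $\xi$, and that $Q_2$ is $(\alpha,\beta)$-good for $\xi'=(1-Q_1)^{1/2}\xi$. Then $Q'$ is $(\alpha,\sqrt2\beta)$-good for $\xi$.*

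*Proof.* Fix $\theta$, and let $Y_i=Y_{I_i}(\theta)$. By (3) and $\Lambda_{I_i}=3r^2\Lambda_I$, we have $YY^\dagger\le\frac12Y_iY_i^\dagger$. Hence every $u=Yz$ can be written as $u=Y_iz_i$ with $\|z_i\|^2\le\frac12\|z\|^2$. Here the other half of $I$ counts as part of the environment.

Put $u'=(1-Q_1)^{1/2}u=Y_2(1-Q_1)^{1/2}z_2$. Since $Q'=Q_1+(1-Q_1)Q_2$,
$$\begin{aligned}
|\langle u,Q'\xi\rangle|&\le|\langle u,Q_1\xi\rangle|+|\langle u',Q_2\xi'\rangle|\\
&\le\big(\alpha^2\langle\xi,Q_1\xi\rangle+\beta^2\big)^{1/2}\big(\tfrac12\|z\|^2+\langle u,Q_1u\rangle\big)^{1/2}\\
&\quad+\big(\alpha^2\langle\xi',Q_2\xi'\rangle+\beta^2\big)^{1/2}\big(\tfrac12\|z\|^2+\langle u',Q_2u'\rangle\big)^{1/2}\\
&\le\big(\alpha^2e(Q')+2\beta^2\big)^{1/2}\big(\|z\|^2+\langle u,Q'u\rangle\big)^{1/2}.
\end{aligned}$$
The last step is Cauchy–Schwarz. ∎

**Lemma 3.** *A call at distance $j$ from the root adds at most $t_0=1+8\eta^{-2}\ln(4/\tau^2)$ references to its list. Its final $Q$ is $\big((h-j+1)\eta,\ (2^{h-j+1}-1)\tau\big)$-good for $\xi$.*

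*Proof.* We use induction from the leaves, so the recursive calls terminate.

Suppose that a round adds $\theta$, and let $Q_+,Q'_+$ be the operators of the next round. Write
$$Q-Q'=(Q-Q_+)+(Q_+-Q'_+)-(Q'-Q'_+).$$
By Lemma 1, all three brackets lie between $0$ and $Q$, and the middle one is at most $Q_+$. Since $\theta$ is now a reference,
$$Y^\dagger Q_+Y\le Y^\dagger\big(1+16\eta^{-2}YY^\dagger\big)^{-1}Y\le\eta^2/16 .$$
Apply $|\langle u,X\xi\rangle|^2\le\langle u,Xu\rangle\langle\xi,X\xi\rangle$ to each bracket in (4). This gives
$$\sqrt{\mu(\theta)}\le\sqrt{e(Q)-e(Q_+)}+\tfrac\eta4\sqrt{e(Q)}+\sqrt{e(Q')-e(Q'_+)}.$$
The left side exceeds $\eta\sqrt{e(Q)}$. So the potential $\Psi=e(Q)+e(Q')$ drops by at least $\frac9{32}\eta^2e(Q)\ge\eta^2\Psi/8$.

Initially $\Psi\le2$. Whenever a reference is added, $\Psi\ge e(Q)\ge\mu(\theta)>\tau^2/2$. This proves the bound $t_0$.

On return, $\mu(\theta)\le\eta^2e(Q)+\tau^2$ for every $\theta$. Suppose that $Q'$ is $(\alpha,\beta)$-good. Using $Q'\le Q$ and then Minkowski's inequality,
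$$\Gamma_\theta(Q|Q)\le\Gamma_\theta(Q'|Q')+\sqrt{\mu(\theta)}\le\big((\alpha+\eta)^2e(Q)+(\beta+\tau)^2\big)^{1/2}.$$
On a single wire, $Q'=0$ is $(0,0)$-good. Elsewhere, Lemma 2 and the induction hypothesis supply $(\alpha,\beta)$, and the stated parameters follow. ∎

**Correctness.** At the root, $Y=\phi(\theta)$, so the denominator in (4) is at most $\sqrt2\|z\|$. Both parameters in Lemma 3 are at most $\epsilon/12$. Hence $\|\langle\phi(\theta)|Q\xi\|\le\epsilon/6$ for all $\theta$.

Since $\sqrt{F_{\tilde\rho}(\theta)}=\|\langle\phi(\theta)|\xi\|$, the final objective approximates $\sqrt{F_{\tilde\rho}}$ uniformly to within $\epsilon/6$. The output therefore maximizes $\sqrt{F_{\tilde\rho}}$ to within $\epsilon/2$, and $F_{\tilde\rho}$ to within $\epsilon$.

It remains to implement the maximizations. Given a list $\Xi$ of $m\ge1$ references, the *profile* of $\theta$ on $J$ consists of $E_J(\theta,\theta)$ and the matrices $E_J(\theta',\theta)$ for $\theta'\in\Xi$. The distance between two profiles is the largest distance between corresponding matrices.

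**Lemma 4.** *For an interval $J$ of the tree, one can list parameter choices whose profiles approximate every profile on $J$ to within $2(3r)^h2^{-L}$. This takes time $\mathrm{poly}(n,m)\,2^{O(mH_U(L)+RL)}$.*

*Proof.* At a single wire, enumerate nets for its at most $R$ gates, fine enough to give profile error $2^{-L}$. This produces $2^{O(RL)}$ candidates, assuming $L\ge R$; for smaller $L$, a single candidate already meets the stated bound. At a larger interval, the candidates are all pairs from the lists of its halves. Such pairs are valid because the parameters of the halves are independent.

In both cases, keep a maximal set of candidates whose profiles are pairwise more than $2^{-L}$ apart. Two retained candidates cannot lie in the same cell for all $m+1$ matrices. So at most $2^{(m+1)H_U(L)}$ remain.

Overlap matrices multiply and have norm at most $r$. An error $\gamma$ on the halves thus becomes at most $2r\gamma+2^{-L}$ on their union. Induction on the height finishes the proof. ∎

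**The search step.** Let $S$ be the matrix with columns $\sqrt{w_I}\,\phi_I^{ab}(\theta')$ for $\theta'\in\Theta$. Define $S_1,S_2$ in the same way on the halves. Then
$$1-Q=S(1+S^\dagger S)^{-1}S^\dagger,\qquad 1-Q'=(S_1\otimes S_2)\,C,$$
where $C$ is a contraction independent of $\theta$. So $Y^\dagger(Q-Q')\xi$ and $Y^\dagger QY$ depend on $\theta$ only through
$$Y^\dagger Y,\qquad Y^\dagger S,\qquad Y^\dagger(S_1\otimes S_2).$$
The dependence has degree at most two, with coefficients of norm at most one.

By (2), the entries of these three matrices are weighted sums of products of profile entries on $I_1$ and $I_2$, and their conjugates, with $\Xi=\Theta_1\cup\Theta_2$. The map $X\mapsto(1+X)^{-1}$ is 1-Lipschitz on positive matrices. Hence $\mu$ is Lipschitz in the two profiles, with constant $(rmw_I)^{O(1)}$.

It therefore suffices to evaluate $\mu$ on all pairs from the lists of Lemma 4, with $L=O(R\log n+\log(m/\epsilon))$. On a single wire, $\mu$ is Lipschitz in the gates, and we search a net directly. The final maximization at the root is handled in the same way.

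To evaluate these quantities, we need only the reduced operator of $\xi$ on $I$. It is obtained from $\tilde\rho$ by inserting operators of the form $1-Q_1$ on disjoint intervals outside $I$ and tracing out the complement of $I$. Each inserted operator is an explicit combination of outer products of MPS. Contracting from left to right costs $\mathrm{poly}(n,\chi,r,m)$.

**Total cost.** A call has at most $t_0+1$ rounds, so there are at most $(2t_0+2)^{h+1}$ calls. The list of a child consists of the list of its parent and at most $t_0$ additions from each round. All lists therefore have size at most
$$(h+1)(t_0+1)^2=(\log(n)/\epsilon)^{O(1)}.$$
Substituting this for $m$ in Lemma 4 proves the theorem. ∎

### C. Proof of Theorem 5

We work with a more general object. A *network* is an arrangement of gates of depth at most $d$, whose gates range over all contractions. Section 3.2 still applies. Define the *transfer matrix* by
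$$T_J[a,b]=\langle0|\phi_J^{ab}\rangle .$$
Say that $J$ has *load* at most $k$ if at most $k$ gates meet each of its wires. Then $T_J$ has at most $4^k$ rows and columns, and $\|T_J\|\le4^k$.

The overlap matrix $E_J(\theta',\theta)$ is the transfer matrix of $U(\theta')^\dagger U(\theta)$. So it suffices to study networks with $d=2D$ and $k=2R$.

Fix $d$. Let $H(k,L)$ be the least $H$ such that, for every network and every interval $J$ of load at most $k$, the gate assignments split into at most $2^H$ cells on which $T_J$ has diameter at most $2^{-L}$. Rounding the entries gives
$$H(k,L)=O(16^k(L+k)). \tag{5}$$

Suppose that $J$ is divided into $N$ intervals, and that each of their transfer matrices changes by at most $\gamma$. Telescoping the product shows that
$$T_J\text{ changes by at most }N16^k\gamma, \tag{6}$$
because the two outer factors in each term are themselves transfer matrices.

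A *chain* is a sequence of two-qubit gates in increasing time order, in which consecutive gates share a wire. It has at most $d$ gates. It *spans* an interval $Z$ if it touches a wire to the left of $Z$ and a wire to the right of $Z$. A set of gates *blocks* $Z$ if it intersects every chain spanning $Z$. Write $s_j(\cdot)$ for the $j$-th largest singular value.

**Lemma 5.** *Let $J$ have load at most $k$ and consist of consecutive nonempty intervals $Z_1,\dots,Z_p$, where $p\ge4$ is even. Suppose that each $Z_i$ is blocked by a set $B_i$ of at most $2q$ gates, where $q\ge0$. Then*
$$s_K(T_J)\le2^{2k+36q+3-p}\qquad\text{for }K=2^{24q+2}.$$

*Proof.* Every chain spanning $Z_i$ contains a minimal spanning subchain, and all gates of that subchain meet $Z_i$. So we may assume that every gate of $B_i$ is a two-qubit gate meeting $Z_i$.

A gate that jumps over $Z_i$ is a spanning chain by itself, so it belongs to $B_i$. Put $B=\bigcup_iB_i$. It follows that every gate of $B$ meeting $Z_i$ lies in $B_{i-1}\cup B_i\cup B_{i+1}$.

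Expand the gates of $B$ by (1). Let $c_i$ be the tuple of labels of those that meet $Z_i$. It takes at most $2^{12q}$ values.

Fix all labels. What remains on $J$ is a circuit of single-qubit contractions and two-qubit gates outside $B$. For odd $i$, let $V_i$ consist of the remaining gates that cross the cut between $Z_i$ and $Z_{i+1}$, together with all operations in their causal future. This subcircuit stays inside $Z_i\cup Z_{i+1}$. Otherwise, a chain avoiding $B$ would span one of these two intervals.

All other operations can be performed first, and none of them crosses one of these cuts. Thus the circuit equals
$$\Big(\bigotimes_{i\text{ odd}}V_i\Big)\Big(\bigotimes_{i\text{ even}}W_i\Big),$$
where $W_i$ acts on $Z_i\cup Z_{i+1}$, and $Z_0=Z_{p+1}=\emptyset$. The assignment of operations to these subcircuits does not depend on the labels.

Reshape $\langle0|V_i$ or $W_i|0\rangle$ into a matrix $A_i$. Its rows are indexed by the basis of $Z_i$, and its columns by the basis of $Z_{i+1}$. Then $\|A_i\|_F\le1$, and the amplitude of the circuit is $A_0A_1\cdots A_p$.

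A gate outside $B$ that crosses an end of $J$ can touch $J$ only in the adjacent interval, $Z_1$ or $Z_p$. Hence, for $2\le i\le p-2$, the matrix $A_i$ depends on the labels only through $c_i,c_{i+1}$. Form a block matrix $\hat A_i$ whose $(c_i,c_{i+1})$ block is $A_i$ if the two tuples agree on their common gates, and zero otherwise. Then $\|\hat A_i\|_F\le2^{12q}$.

Each gate meets a consecutive set of intervals. So multiplying these block matrices carries out the sum over labels, and
$$T_J=X\hat A_2\cdots\hat A_{p-2}X'.$$
Here the $(a,c_2)$ block of $X$ is the sum of the row vectors $A_0A_1$ over all $c_1$ consistent with $a$ and $c_2$. The matrix $X'$ is defined symmetrically. Each of the at most $4^k$ rows of $X$ has norm at most $2^{18q}$. Thus $\|X\|\le2^{k+18q}$, and the same holds for $X'$.

Horn's inequality states that $\prod_{j\le K}s_j(AA')\le\prod_{j\le K}s_j(A)s_j(A')$. Together with the AM–GM inequality, it gives
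$$s_K(\hat A_2\cdots\hat A_{p-2})\le\prod_{i=2}^{p-2}\Big(\prod_{j\le K}s_j(\hat A_i)\Big)^{1/K}\le\prod_{i=2}^{p-2}\frac{\|\hat A_i\|_F}{\sqrt K}\le2^{3-p}.$$
Multiplying by $\|X\|\|X'\|$ completes the proof. ∎

**Lemma 6.** *For $1\le q\le k$, there are $N=O(qd(L+k))$ and $L'=L+O(k+\log N)$ such that*
$$H(k,L)\le N\,H(k-q,L')+\big(O(Nk)+2^{O(q)}\big)(L'+k).$$

*Proof.* Call an interval *thick* if it is spanned by $q$ chains with no gate in common between any two. Call it *thin* otherwise.

Chains are directed paths in a graph whose vertices are the gates. By Menger's theorem, the maximum number of vertex-disjoint paths from one vertex set to another equals the minimum size of a vertex set meeting all such paths. Apply this once from left to right and once from right to left. It shows that every thin interval is blocked by fewer than $2q$ gates.

Put $\gamma=2^{-L}/(9\cdot16^k)$. Choose an even $p=O(L+k)$ for which the bound of Lemma 5 is at most $\gamma$.

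*Splitting the interval.* Starting at the left end of $J$, cut off the shortest nonempty thin prefix, and do this up to $p$ times. Then do the same from the right end of the remainder. By minimality, each piece cut off is one wire together with a thick or empty interval. There are two possible outcomes.

- Fewer than $2p$ pieces are found. Then the remainder is thick or empty.
- We obtain $J=J_1\cup J_2\cup J_3$, where $J_1$ and $J_3$ each consist of $p$ thin intervals.

*Thick intervals.* Consider each thick interval produced in the first outcome, or produced inside $J_1\cup J_3$ in the second. Choose $q$ disjoint chains spanning it, and separate out the at most $2qd$ wires that they touch.

On each interval between these wires, the chosen gates can only pass overhead. Its transfer matrix is therefore $T'\otimes1$, where $T'$ belongs to the network with those gates deleted. Each spanning chain meets every wire of the thick interval, so the load for $T'$ is at most $k-q$.

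In total, this gives at most $N=O(pqd)$ pieces. Each is a single wire or an interval of reduced load. The splitting depends only on the arrangement of the gates, not on their values.

Choose $L'$ with $2^{-L'}\le\gamma/(N16^k)$. Partition the assignments so that the transfer matrix of every piece has diameter at most $2^{-L'}$ on each cell. An interval of reduced load costs $H(k-q,L')$ bits. A single wire costs $O(k(L'+k))$ bits, by rounding its gates. In the first outcome, (6) now finishes the proof.

*The middle interval.* In the second outcome, (6) shows that $T_{J_1}$ and $T_{J_3}$ have diameter at most $\gamma$ on each cell. Fix one assignment in the cell, with values $T_1$ and $T_3$ for these two matrices. By Lemma 5, there are projectors $P,P'$ of rank at most $K$ with
$$\|T_1-T_1P\|\le\gamma,\qquad\|T_3-P'T_3\|\le\gamma .$$
Throughout the cell,
$$\|T_J-T_1(PT_{J_2}P')T_3\|\le4\cdot16^k\gamma .$$
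Subdivide the cell so that $PT_{J_2}P'$ has diameter at most $\gamma$. In bases for the ranges of $P$ and $P'$, this matrix has size at most $K\times K$ and norm at most $4^k$. So the subdivision costs $O(K^2(L+k))$ bits. On each new cell, $T_J$ has diameter at most $9\cdot16^k\gamma=2^{-L}$. ∎

**The general bound.** Put $M_0=dkL$ and $q=\lceil\sqrt{k\log M_0}\,\rceil$. If $q>k$, then (5) already gives $H(k,L)\le2^{O(q)}L$.

Otherwise, apply Lemma 6 repeatedly with this fixed $q$ until the load is below $q$, and then use (5). There are at most $k/q$ steps. Each increases the precision parameter by $O(k+\log M_0)$. So all precision parameters and all values of $N$ remain $M_0^{O(1)}$. Therefore
$$H(k,L)\le M_0^{O(k/q)}\,2^{O(q)}=2^{O(\sqrt{k\log M_0})}.$$

**Gates of bounded range.** If all gates have range at most $\ell$, no chain spans an interval of $d\ell$ wires. Lemma 5 then applies with $q=0$ and $K=4$.

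Let $J_1$ and $J_3$ be the first and last $pd\ell$ wires of $J$, with $p=O(L+k)$. Round the gates on these wires, and treat $J_2$ as in the last step of Lemma 6. If $J$ has fewer than $2pd\ell$ wires, round all of its gates. In either case the cost is $(dk\ell L)^{O(1)}$ bits. ∎

### D. Proof of Theorem 6

We use the following theorem of Håstad (2001). For every fixed $\zeta>0$, a 3SAT formula can be mapped in polynomial time to a system of equations
$$\prod_{i\in C_j}x_i=y_j,\qquad x_i,y_j\in\{\pm1\},\quad|C_j|=3.$$
If the formula is satisfiable, some assignment satisfies at least a $1-\zeta$ fraction of the equations. Otherwise, every assignment satisfies at most a $\frac12+\zeta$ fraction.

Take $\zeta=1/100$. Repeat the equations as evenly as possible until there are $m=2^k$ of them, where $m$ is the least power of two that is at least $1/\zeta$ times their original number. This changes every satisfied fraction by at most $\zeta$. For a formula on $v$ variables, $k=O(\log v)$.

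Define the multilinear function
$$f(x)=\frac1m\sum_jy_j\prod_{i\in C_j}x_i .$$
On $[-1,1]$-valued inputs, $|f|$ attains its maximum at a $\pm1$ assignment. Also, $f(-x)=-f(x)$. Thus $\max|f|\ge1-4\zeta$ if the formula is satisfiable, and $\max|f|\le4\zeta$ otherwise.

**The ansatz.** Create one *station* of $O(k)$ adjacent qubits for each pair $(i,j)$ with $i\in C_j$. Order the $3m$ stations by $i$. Fix an integer $b\ge2$, and put $t=\lceil\log_b(3m)\rceil$. The circuit has six stages.

1. Prepare a uniform superposition of $k$-bit indices in the first station. Copy each index bit to every station along a $b$-ary tree of nested blocks. At each level, a chain of at most $b-1$ CNOTs passes the bit along the first stations of the sub-blocks.
2. In station $(i,j)$, reversibly compute a flag that records whether the index equals $j$. This takes $O(k)$ one- and two-qubit gates inside the station.
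3. For each $j$ with $y_j=-1$, apply a phase flip to one of its three flags.
4. For each variable $i$, add its flags into one qubit with a binary CNOT tree. That qubit now records whether $i$ occurs in the indexed equation.
5. Controlled on that qubit, rotate a spare qubit of the same station from $|0\rangle$ to $\cos\theta_i|0\rangle+\sin\theta_i|1\rangle$.
6. Undo stages 4, 2, and 1.

On the branch with index $j$, stage 3 contributes the phase $y_j$. Stage 5 leaves the spare qubits at zero with amplitude $\prod_{i\in C_j}\cos\theta_i$. Hence
$$\langle0^n|U(\theta)|0^n\rangle=f(\cos\theta_1,\cos\theta_2,\dots). \tag{7}$$
So $\max F_\rho\ge0.9$ for a satisfiable formula, and $\max F_\rho\le0.1$ otherwise. A $\frac12$-optimal $\theta$ decides satisfiability, since (7) is easy to evaluate.

In stage 1, the $k$ bits travel in parallel. For each bit and each level, at most two gates meet any wire. Stages 2–5 have depth and cutwidth $O(k)$. The circuit therefore has $n_0=\Theta(k2^k)$ qubits, and
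$$D=O(bt+k),\qquad R_U=O(kt).$$

**Choosing $b$.** For $b=3m$, we have $t=1$ and $R_U=O(\log n_0)$. This proves part 3.

For $b=k$, we have $t=O(k/\log k)$, so $D,R_U=O(k^2/\log k)$. Since $\log n_0=\Theta(k)$, this proves part 2.

For part 1, keep $b=k$ and add idle qubits until $n=\max\{n_0,2^D,2^{R_U}\}$. Then $D,R_U\le\log n$ and $\log n=O(k^2/\log k)$. Consequently,
$$\sqrt{\log n\log\log n}=O(k)=O(\log v).$$
The padded instance can be written in time $\exp(O(\log^2v))$. For a small enough absolute constant $c$, an algorithm running in time $\exp(\exp(c\sqrt{\log n\log\log n}))$ would then decide 3SAT in time $\exp(O(\sqrt v))$. This contradicts ETH. ∎
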